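\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}^{+}_{n}}
\newcommand{\sz}[1]{[\![#1]\!]}

\title[Assignment of the dynamics with logarithmic gain]{Nonuniform complete observability; exact assignment of the dynamics with logarithmic gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a linear time-varying system in dimension $n$ which is observable on each of $6n$ consecutive intervals. We prove that every matrix $H$ with positive determinant is the transition matrix, across their union, of a closed loop obtained by output injection. With the output normalized on each interval, the gain is linear in the integrated size of the plant and only \emph{logarithmic} in $\|H\|$, $\|H^{-1}\|$ and the observability condition numbers. The logarithmic order is optimal, and it cannot be achieved with fewer than $n$ intervals. Three intervals suffice for a polynomial bound, while for $n\geq2$ two may not suffice for any gain.

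For bounded coefficients and a persistent output matrix, it follows that nonuniform complete observability with a bounded window, which allows an exponentially small Gramian, holds if and only if every system with coefficients $O(t)$ can be reproduced at the multiples of a fixed time by a gain $O(t)$. By duality, for integrally bounded systems of any dimension, uniform complete controllability is equivalent to global Lyapunov reducibility.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{State of art}
An observer for the system
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t),\qquad y(t)=C(t)x(t),\qquad x(t)\in\R^n,\quad y(t)\in\R^m,
\end{equation}
is specified by a gain $K(t)\in M_{n\times m}(\R)$, and its error obeys the closed loop
\begin{equation}\label{closed}
\dot x(t)=\bigl(A(t)-K(t)C(t)\bigr)x(t).
\end{equation}
The passage from \eqref{sys} to \eqref{closed} is called \textit{output injection}. Under suitable bounds it preserves observability \cite{ZZ,H}. This article is about the complementary questions: is anything else preserved, and how large must $K$ be in order to impose a prescribed behavior?

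\subsubsection{\textnormal{\textbf{LTI perspective}}}
For a linear time-invariant (LTI) pair $(A,C)$, observability is equivalent to the assignability of the eigenvalues of $A-KC$ \cite{Wonham}. Constant gains are expensive. For instance, if $m=1$ then $\det(A-KC)$ is affine in $K$, so a large decay rate $\lambda$ requires a gain of order $\lambda^n$ at least.

Time-dependent gains can do more, as the results on damped oscillators in \cite{GGH} show. Completing a program of Brockett \cite{Brockett}, Abdelgalil and Georgiou \cite{AG} proved that they give a controllable LTI system any transition matrix with positive determinant, in any time.

\subsubsection{\textnormal{\textbf{LTV framework}}}
For bounded linear time-varying (LTV) systems, uniform complete controllability is equivalent to stabilizability at any rate by bounded feedback \cite{IMK}, and to the assignability of the dichotomy spectrum \cite{BCCD}. The strongest form of pole placement is \textit{global Lyapunov reducibility}: the closed loop can be made kinematically similar to any prescribed system. It has been derived from uniform complete controllability in dimension two \cite{MP,KI} and for periodic systems \cite{Popova}; see \cite{Kozlov,Zaitsev} for related criteria. We know of no statement covering all dimensions and general coefficients.

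The closest work to ours is that of Liu, Zhang and Tsiotras \cite{LZT}. They extend \cite{AG} to LTV systems which are controllable on each of five consecutive intervals. Their theorem does not estimate the gain, and their feedback is built from inverses of Gramians.

The size of the gain is the central issue in the nonuniform theory, where the Gramian may be as small as $e^{-2\nu_0t}$. Nonuniform complete controllability was introduced by Huerta, Monz\'on and Robledo \cite{HMR}, who derived stabilizability from it and asked about assignability of the spectrum. Huerta \cite{H} introduced \textit{nonuniform complete observability} (NUCO), proved that it is preserved when $\|K(t)\|\,\|C(t)\|$ decays fast enough, and asked for its relation with detectability. That relation is studied in \cite{HM1,HM2}.

\subsection{Novelty of this work}
The main result is Theorem \ref{main}. On $6n$ consecutive observable intervals, any transition matrix with positive determinant can be assigned exactly, and the gain depends only on the \emph{logarithms} of the size of the target and of the observability condition numbers. The coefficients need only be integrable. The logarithmic order is optimal, and so is the order of the number of intervals (subsection \ref{sharp}). We are not aware of such a bound even for LTI systems.

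In the nonuniform setting this replaces exponentially growing gains by linearly growing ones. More generally, let the output matrix be integrally bounded and persistent, and let the plant have local integrals $O(\rho(t))$, where $\rho$ is a slowly growing function such as $1$ or $1+t$. Theorem \ref{equiv} states that observability of order $e^{-O(\rho)}$ on windows of a fixed length is \emph{equivalent} to the assignability of all systems of size $O(\rho)$ by gains of size $O(\rho)$. The dual of the case $\rho=1$ is global Lyapunov reducibility in every dimension (Corollary \ref{dual}).

One of our tools, Theorem \ref{three}, lowers the five intervals of \cite{LZT} to the optimal number three and gives polynomial bounds. Its proof refines that of \cite{LZT}, and adding uniform estimates to their construction would also yield the qualitative part of Corollary \ref{dual}, with a longer time. The logarithmic bound needs a different mechanism, which is Lemma \ref{amp}.

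\subsection{Notations}
We use Euclidean norms and the induced matrix norms. The group of real $n\times n$ matrices with positive determinant is $\GL$, and
$$\sz{H}=\max\{\|H\|,\|H^{-1}\|\}.$$
Thus $\sz{GH}\leq\sz{G}\sz{H}$. All coefficients are defined for $t\geq0$ and are locally integrable. Whenever the Gramian $M$ below is used, $C$ is also locally bounded. A \textit{gain} is a measurable, locally bounded matrix function. The transition matrix of $\dot x=A(t)x$ is $\Phi_A(t,s)$. We write $f=O(\rho)$ if $|f(t)|\leq c\rho(t)$ for some $c$ and all $t\geq0$. The letter $c$ denotes positive constants which may change from line to line.

\subsection{Structure of the article}
Section 2 recalls the nonuniform notions and describes what can be done on one interval. Section 3 treats three intervals and polynomial gains. Section 4 contains the main result, its sharpness, its nonuniform consequences and the dual statements.

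\section{Observability: basic notions and nonuniform preliminaries}

A \textit{window} is an interval $J=[p,q]$ with $p<q$. We attach to it the numbers
$$\alpha(J)=\int_J\|A(s)\|\,ds,\qquad \beta(J)=\int_J\|C(s)\|\,ds,$$
$$\mu(J)=\min_{|x|=1}\int_J|C(s)\Phi_A(s,p)x|\,ds.$$
The window is \textit{observable} if $\mu(J)>0$, and its \textit{condition number} is then $\kappa(J)=\beta(J)/\mu(J)$. Recall that $\sz{\Phi_A(t,s)}\leq e^{\alpha(J)}$ for $t,s\in J$. If $\lambda_{\min}$ is the least eigenvalue of the Gramian
$$M(p,q)=\int_p^q\Phi_A^T(s,p)C^T(s)C(s)\Phi_A(s,p)\,ds,$$
then the Cauchy--Schwarz inequality and the trivial estimate of the integrand give
\begin{equation}\label{compare}
\frac{\mu(J)^2}{q-p}\leq\lambda_{\min}\leq\mu(J)\sup_{s\in J}\|C(s)\Phi_A(s,p)\|.
\end{equation}

\begin{definition}[\cite{H,HMR}]
The plant has \textit{nonuniform bounded growth} if $\|\Phi_A(t,s)\|\leq K_0e^{a|t-s|+\varepsilon s}$ for some constants $K_0,a,\varepsilon>0$ and all $t,s\geq0$. The pair $(A,C)$ is NUCO if there are $\nu_0,\nu_1\geq0$ and positive functions $\vartheta_0,\vartheta_1,\sigma_0$ such that
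$$\vartheta_0(\sigma)e^{-2\nu_0t}I\leq M(t,t+\sigma)\leq\vartheta_1(\sigma)e^{2\nu_1t}I\qquad\text{for } t\geq0,\ \sigma\geq\sigma_0(t).$$
\end{definition}

We say that the pair is \textit{NUCO with a bounded window} if $\sigma_0$ can be taken bounded, as in the example of \cite[Subsection 3.2]{H}. The next lemma shows that the definition has no quantitative content without some restriction on $\sigma_0$.

\begin{lemma}\label{nuco}
\textnormal{a)} If for every $t\geq0$ there is $t'>t$ with $M(t,t')>0$, then $(A,C)$ is \textnormal{NUCO} with $\nu_0=\nu_1=0$.

\textnormal{b)} Suppose that the plant has nonuniform bounded growth and that $\|C(t)\|\leq\mathcal Ce^{\gamma t}$ with $\gamma\geq0$. Then $(A,C)$ is \textnormal{NUCO} with a bounded window if and only if there are $\sigma,c>0$ such that
\begin{equation}\label{nucomu}
\mu([t,t+\sigma])\geq e^{-c(1+t)}\qquad\text{for all }t\geq0.
\end{equation}
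\end{lemma}

\begin{proof}
a) Choose an increasing sequence $t_j\geq j+1$, $j\geq0$, with $M(j,t_j)>0$, and put $\sigma_0(t)=t_{\lceil t\rceil}$. For each $\sigma$ the set $\{t:\sigma_0(t)\leq\sigma\}$ is compact, and $M(t,t+\sigma)$ is continuous and positive definite on it. Take for $\vartheta_0(\sigma)$ and $\vartheta_1(\sigma)$ the extreme eigenvalues over this set, or $1$ if it is empty.

b) The growth assumptions give the upper bound for $M$ with $\nu_1=\varepsilon+\gamma$. Since $M(t,t+\sigma)$ increases with $\sigma$, the lower bound is equivalent to \eqref{nucomu} by \eqref{compare}.
\end{proof}

We shall use the variation of constants formula in the form
\begin{equation}\label{voc}
\Phi_A(q,p)-\Phi_{A-KC}(q,p)=\int_p^q\Phi_{A-KC}(q,s)K(s)C(s)\Phi_A(s,p)\,ds,
\end{equation}
as well as the following standard linearization, which is checked by differentiation. Let $\hat C(t)=C(t)\Phi_A(t,p)$, let $V$ be bounded and measurable, and suppose that
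\begin{equation}\label{Z}
Z(t)=I+\int_p^tV(s)\hat C(s)\,ds
\end{equation}
is invertible on $[p,q]$. Then
\begin{equation}\label{lin}
K(t)=\Phi_A(t,p)Z(t)^{-1}V(t)\quad\Longrightarrow\quad\Phi_{A-KC}(t,p)=\Phi_A(t,p)Z(t)^{-1}.
\end{equation}

The following lemma is a quantitative form of \cite[Propositions 2 and 3]{LZT}; see also \cite[Propositions 1 and 2]{AG}.

\begin{lemma}\label{one}
Let $J=[p,q]$ and $r\geq2$ satisfy $\beta(J)\leq r$, $\mu(J)\geq1/r$ and $\|\Phi_A(t,s)\|\leq r$ for $t,s\in J$.
\begin{itemize}
\item[a)] If $\|E-I\|\leq r^{-9}$, there is a gain with $\|K\|_\infty\leq1$ and $\Phi_{A-KC}(q,p)=\Phi_A(q,p)E$.
\item[b)] There is a positive definite matrix $Q$ with $\sz{Q}\leq r^3$ and the following property. Let $r_1\geq r$, and let $P$, not necessarily symmetric, satisfy $\|P\|\leq r_1$ and $\langle Px,x\rangle\geq|x|^2/r_1$ for all $x$. Then there is a gain with
$$\Phi_{A-KC}(q,p)=\Phi_A(q,p)Q^{-1}P^{-1}Q,$$
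such that $\|K\|_\infty$ and $\|\Phi_{A-KC}(t,s)\|$, $t,s\in J$, are at most $r_1^c$. Here $c$ is an absolute constant, and $K$ is continuous wherever $C$ is.
\end{itemize}
\end{lemma}

\begin{proof}
Put $b=\int_J\|\hat C\|$, so that $0<b\leq r^2$, and define
$$\varpi(t)=\|\hat C(t)\|+\frac{b}{q-p},\qquad N(t)=\int_p^t\frac{\hat C^T(s)\hat C(s)}{\varpi(s)}\,ds,\qquad N=N(q).$$
Since $\int_J\varpi=2b$, the Cauchy--Schwarz inequality gives $\mu(J)^2|x|^2\leq2b\langle Nx,x\rangle$. Hence $r^{-5}I\leq N\leq r^2I$. Given a matrix $X$, take $V=XN^{-1}\hat C^T/\varpi$ in \eqref{Z}. Then
$$\|V\|_\infty\leq r^5\|X\|,\qquad Z(t)=I+XN^{-1}N(t),\qquad Z(q)=I+X.$$

a) Take $X=E^{-1}-I$. Then $\|X\|\leq r^{-8}$ and $\|Z(t)-I\|\leq1/2$, so the gain \eqref{lin} has norm at most $2r^{-2}\leq1$.

b) Take $Q=N^{1/2}$ and $X=Q^{-1}(P-I)Q$. Then
$$Z(t)=Q^{-1}\bigl(I-W(t)+PW(t)\bigr)Q,\qquad W(t)=Q^{-1}N(t)Q^{-1},$$
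and $0\leq W(t)\leq I$. If $y=(I-W)x+PWx$, then
$$\langle y,Wx\rangle\geq\langle PWx,Wx\rangle\geq|Wx|^2/r_1.$$
Thus $|Wx|\leq r_1|y|$ and $|x|\leq(1+r_1+r_1^2)|y|$. Therefore $Z(t)$ is invertible with $\sz{Z(t)}\leq r_1^c$, and \eqref{lin} gives the result.
\end{proof}

\section{Assignment on three windows; nonuniform consequence and example}

\subsection{Polynomial gains}
Products of matrices with positive definite symmetric part were studied in \cite{BJ}. We need a factorization with bounds.

\begin{lemma}\label{factor}
If $G\in\GL$ and $\sz{G}\leq r$, then $G=P_1P_2P_3$, where $\|P_i\|\leq r$ and $\langle P_ix,x\rangle\geq|x|^2/(2\pi r^2)$ for all $x$.
\end{lemma}

\begin{proof}
By the polar decomposition, $G=e^XS$, where $X$ is skew-symmetric with $\|X\|\leq\pi$ and $S$ is symmetric with spectrum in $[1/r,r]$. Put $\tau=1/(2\pi r^2)$ and
$$P_1=P_2=e^{(1-\tau)X/2},\qquad P_3=e^{\tau X}S.$$
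The rotation angles of $P_1$ are at most $(1-\tau)\pi/2$, so $\langle P_1x,x\rangle\geq\sin(\pi\tau/2)|x|^2\geq\tau|x|^2$. Since $\|e^{\tau X}-I\|\leq\pi\tau$, we also have $\langle P_3x,x\rangle\geq(r^{-1}-\pi\tau r)|x|^2\geq\tau|x|^2$.
\end{proof}

\begin{theorem}\label{three}
Let $J_1,J_2,J_3$ be consecutive windows with union $[p,q]$. Let $H\in\GL$ and $r\geq2$ satisfy
$$\sz{H}\leq r,\qquad\beta(J_i)\leq r,\qquad\mu(J_i)\geq1/r,\qquad\|\Phi_A(t,s)\|\leq r\quad(t,s\in[p,q]).$$
Then there is a gain with $\Phi_{A-KC}(q,p)=H$ and
$$\|K\|_\infty\leq r^c,\qquad\|\Phi_{A-KC}(t,s)\|\leq r^c\quad(t,s\in[p,q]),$$
where $c$ is an absolute constant. If $C$ is piecewise continuous, so is $K$.
\end{theorem}

\begin{proof}
Let $F_i$ be the transition matrix of the plant across $J_i$, and let $Q_i$ be given by Lemma \ref{one} b). Put $g_i=Q_iF_i^{-1}Q_{i+1}^{-1}$ for $i=1,2$. If the lemma is applied on $J_i$ with a matrix $P_i$, the equation $\Phi_{A-KC}(q,p)=H$ becomes
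$$P_1g_1P_2g_2P_3=G,\qquad G:=Q_1H^{-1}F_3Q_3^{-1}.$$
We remove $g_1$ and $g_2$ by congruences, as in \cite[Corollary 3]{LZT}. By Lemma \ref{factor}, write $g_1^TGg_2^T=P_1'P_2P_3'$, and set
$$P_1=g_1^{-T}P_1'g_1^{-1},\qquad P_3=g_2^{-1}P_3'g_2^{-T}.$$
These matrices solve the equation. Since $\sz{g_i}$ and $\sz{G}$ are at most $r^c$, each $P_i$ satisfies the hypotheses of Lemma \ref{one} b) with $r_1=r^c$.
\end{proof}

This already characterizes NUCO with a bounded window, within the class of exponentially bounded coefficients and gains.

\begin{theorem}\label{expo}
Suppose that the plant has nonuniform bounded growth and that $\|C(t)\|\leq\mathcal Ce^{\gamma t}$ with $\gamma\geq0$. Then $(A,C)$ is \textnormal{NUCO} with a bounded window if and only if there is $T>0$ with the following property. For every system $\dot z=D(t)z$ with nonuniform bounded growth, there are constants $\mathcal K,\delta$ and a gain with $\|K(t)\|\leq\mathcal Ke^{\delta t}$ such that \eqref{closed} has nonuniform bounded growth and
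\begin{equation}\label{match}
\Phi_{A-KC}(kT,0)=\Phi_D(kT,0)\qquad\text{for all }k\in\mathbb N.
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{nucomu} and put $T=3\sigma$. Apply Theorem \ref{three} on each block $[kT,(k+1)T]$, with $H=\Phi_D((k+1)T,kT)$ and $r=e^{c(1+k)}$. This gives \eqref{match} and the bound for $K$. If $t$ and $s$ lie in the blocks starting at $kT$ and $jT$, then
$$\Phi_{A-KC}(t,s)=\Phi_{A-KC}(t,kT)\,\Phi_D(kT,jT)\,\Phi_{A-KC}(jT,s).$$
The norm of this product is at most $e^{c(1+t+s)}\leq e^{c(1+2s+|t-s|)}$, which is nonuniform bounded growth.

Conversely, take $D=A-I$. On a block $J=[p,q]$, the left side of \eqref{voc} equals $(1-e^{-T})\Phi_A(q,p)$. Hence
$$\frac{1-e^{-T}}{\|\Phi_A(p,q)\|}\leq\mu(J)\sup_{s\in J}\|\Phi_{A-KC}(q,s)K(s)\|,$$
and $\mu(J)\geq e^{-c(1+p)}$. Every interval $[t,t+2T]$ contains a block, so \eqref{nucomu} holds with $\sigma=2T$.
\end{proof}

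\subsection{An example where two windows are not enough}\label{exthree}
Let $n\geq2$, $A=0$, and let $e_1$ be the first coordinate vector. Let $C$ be the $2$-periodic function equal to $I-e_1e_1^T$ on $[0,1)$ and to $e_1e_1^T$ on $[1,2)$. For every $\sigma>1$ we have $\inf_t\mu([t,t+\sigma])>0$.

For any gain, the transition matrix on $[0,3]$ is a product $G_3G_2G_1$ corresponding to the three unit intervals. The matrices $G_1$ and $G_3$ fix $e_1$. The matrix $G_2$ fixes $e_1^\perp$ pointwise, so $\langle G_2e_1,e_1\rangle=\det G_2>0$. Consequently $G_3G_2G_1e_1\neq-e_1$. Since the gain may be extended by zero, the matrix $\operatorname{diag}(-1,-1,1,\dots,1)$ cannot be assigned on any $[0,T]$ with $T\leq3$.

The windows $[0,3/2]$ and $[3/2,3]$ are observable, so two windows do not suffice in Theorem \ref{three}. Letting $\sigma\to1$, we also see that the time $3\sigma$ cannot be replaced by $\theta\sigma$ with a universal $\theta<3$.

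\section{Assignment with logarithmic gain}

\subsection{Main result}

\begin{theorem}\label{main}
For each $n$ there is a constant $c_n$ with the following property. Let $J_1,\dots,J_{6n}$ be consecutive observable windows with union $J=[p,q]$. Let $H\in\GL$ and $L\geq1$ satisfy
$$\alpha(J)\leq L,\qquad\log\sz{H}\leq L,\qquad\log\kappa(J_i)\leq L\quad(1\leq i\leq6n).$$
Then there is a gain such that
$$\Phi_{A-KC}(q,p)=H\qquad\text{and}\qquad\|K(t)\|\leq\frac{c_nL}{\beta(J_i)}\quad\text{for almost every }t\in J_i.$$
\end{theorem}

In this subsection all constants depend only on $n$.

The proof combines two kinds of operations. By Lemma \ref{one} a), a gain of size one produces any matrix within $e^{-9L}$ of the identity. The next lemma shows that a gain of size $L+\log R$ produces large perturbations of rank one, with an error of order $1/R$. The idea is to amplify by $R$ a solution which is well seen by the output, to inject a small multiple of the output in a chosen direction, and to undo the amplification. No observability is required for this.

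\begin{lemma}\label{amp}
There is a constant $c_0$ with the following property. Let $J=[p,q]$ satisfy $\beta(J)=1$ and $\alpha(J)\leq L$, where $L\geq1$, and put $\Omega=e^{c_0L}$. For every $R\geq2$ there are $h\in\GL$ and $w\in\R^n$, with
$$\sz{h}\leq\Omega,\qquad1\leq|w|\leq\Omega,$$
such that the following holds. If $G=I+xw^T\in\GL$, $\sz{G}\leq r$ and $R\geq\Omega r^3$, then there is a gain with
$$\|K\|_\infty\leq c_0(L+\log R),\qquad\bigl\|h^{-1}\Phi_{A-KC}(q,p)-G\bigr\|\leq\frac{\Omega r^3}{R}.$$
\end{lemma}

The matrix $h$ and the vector $w$ depend on $R$ but not on $G$. Their bounds do not depend on $R$, and this will be essential.

\begin{proof}
\textit{Step 1: a solution which is well seen by the output.} Let $K_*=4nL\,C^T/\|C\|$, with $K_*=0$ where $C=0$. Put $A_*=A-K_*C$ and $\Psi(t)=\Phi_{A_*}(t,p)$. Then $\sz{\Psi(t)}\leq e^{(4n+1)L}$.

Since $\tr(K_*C)\geq4nL\|C\|$, Liouville's formula gives $\det\Psi(q)\leq e^{-3nL}$. Hence there is a unit vector $v$ with $|\Psi(q)v|\leq e^{-3L}$. The solution $\xi(t)=\Psi(t)v$ satisfies
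$$\frac{d}{dt}\log|\xi|\geq-\|A\|-4nL\frac{|C\xi|}{|\xi|},$$
and integration gives $\int_J|C\xi|/|\xi|\geq1/(2n)$. Let
$$\mathcal V=\Bigl\{t\in J:|C(t)\xi(t)|>\frac{\|C(t)\|\,|\xi(t)|}{4n}\Bigr\},\qquad\phi=\frac13\int_{\mathcal V}\frac{|C\xi|}{|\xi|}.$$
The complement of $\mathcal V$ contributes at most $1/(4n)$ to the previous integral, so $\phi\geq1/(12n)$. On $\mathcal V$ define
$$u=\frac{C\xi}{\phi\,|C\xi|\,|\xi|},\qquad g=\frac{|C\xi|}{\phi\,|\xi|},\qquad\omega=\frac{\Psi^TC^TC\xi}{|C\xi|^2},$$
and outside $\mathcal V$ put $u=0$, $g=0$ and $\omega=v$. With $\Theta=12n\,e^{(8n+2)L}$ we have
\begin{equation}\label{ident}
u^TC\Psi=g\,\omega^T,\qquad\langle\omega,v\rangle=1,\qquad\int_Jg=3,
\end{equation}
\begin{equation}\label{bounds}
|u|\,|\xi|\leq12n,\qquad|u|\,\|\Psi\|\leq\Theta,\qquad|\omega|\leq\Theta.
\end{equation}
Choose $p=p_0<p_1<p_2<p_3=q$ such that $s_i(t)=\int_{p_{i-1}}^tg$ satisfies $s_i(p_i)=1$ for $i=1,2,3$.

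\textit{Step 2: dilations and shears.} We look for $K=K_*+K_1$. In the variable $\tilde x=\Psi(t)^{-1}x$, the closed loop becomes
\begin{equation}\label{frame}
\dot{\tilde x}=-\Psi^{-1}K_1C\Psi\,\tilde x.
\end{equation}
On $[p_{i-1},p_i]$ apply \eqref{Z}--\eqref{lin} to the pair $(0,C\Psi)$ with $V=\theta(t)zu(t)^T$, where $z\in\R^n$ and $\theta$ is a bounded scalar function. By \eqref{ident},
$$Z(t)=I+z\int_{p_{i-1}}^t\theta g\,\omega^T,\qquad\zeta(t):=\det Z(t)=1+\int_{p_{i-1}}^t\theta g\,\langle\omega,z\rangle,$$
and $Z(t)z=\zeta(t)z$. Therefore, if $\zeta>0$ on $[p_{i-1},p_i]$, the gain
\begin{equation}\label{K1}
K_1=\frac{\theta}{\zeta}\,\Psi z\,u^T
\end{equation}
gives \eqref{frame} the transition matrix $Z(p_i)^{-1}$ across this interval.

For a vector $f$ with $\langle f,v\rangle=1$, put $\Delta_f(\lambda)=I+(\lambda-1)vf^T$. Note that $\Delta_f(\lambda)\Delta_f(\lambda')=\Delta_f(\lambda\lambda')$. Given $\Lambda>0$ with $\Lambda\neq1$, let
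$$f=\frac{\log\Lambda}{\Lambda-1}\int_{p_{i-1}}^{p_i}\Lambda^{s_i}g\,\omega.$$
This is an average of $\omega$ with respect to a probability density, so $\langle f,v\rangle=1$ and $1\leq|f|\leq\Theta$. Take $z=v$ and $\theta=\tau\Lambda^{s_i}\log\Lambda$, with $\tau\in[0,1]$. Then $\zeta=1-\tau+\tau\Lambda^{s_i}$ is positive and $|\theta|/\zeta\leq|\log\Lambda|$. By \eqref{bounds} and \eqref{K1},
$$\|K_1\|\leq12n|\log\Lambda|,\qquad Z(p_i)=\Delta_f\bigl(1+\tau(\Lambda-1)\bigr).$$
Thus $\Delta_f(\lambda)$ can be assigned for every $\lambda$ between $1$ and $1/\Lambda$, with the same $f$.

On $[p_0,p_1]$ we take $\Lambda=R^{-2}$ and call $w$ the resulting vector $f$. On $[p_2,p_3]$ we take $\Lambda=R$ and call it $w_3$. With $\|K_1\|\leq24n\log R$ we can then assign $\Delta_w(\lambda)$, for any $\lambda\in[1,R^2]$, on the first interval, and $\Delta_{w_3}(1/R)$ on the third.

On $[p_1,p_2]$ we take $\theta=-1$ and put $w_2=\int_{p_1}^{p_2}g\,\omega$, so that $\langle w_2,v\rangle=1$ and $|w_2|\leq\Theta$. If $|z|\leq1/(2\Theta)$, then $\zeta\geq1/2$ and $\|K_1\|\leq1$. The transition matrix is
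$$(I-zw_2^T)^{-1}=I+\chi zw_2^T,\qquad\chi=\frac{1}{1-\langle w_2,z\rangle},$$
where $0<\chi\leq2$ and $|\chi-1|\leq2\Theta|z|$.

\textit{Step 3: the cancellation.} A direct multiplication shows that the two large dilations almost cancel:
$$h_0:=\Delta_{w_3}(1/R)\Delta_w(R)=I+(1-R^{-1})\,v\,(w-w_3)^T.$$
Since $\langle w-w_3,v\rangle=0$, we have $\det h_0=1$ and $\sz{h_0}\leq1+2\Theta$. Put $h=\Psi(q)h_0$, so that $\sz{h}\leq3\Theta^2$. Fix $c_0\geq24n$ so large that $\Omega\geq30\Theta^2$ for all $L\geq1$.

Let $G=I+xw^T$ be as in the statement. The number $d=\det G=1+\langle w,x\rangle$ is an eigenvalue of $G$, so $1/r\leq d\leq r$. Moreover $|x|\leq2r$, because $|w|\geq1$. With $x_0=x-(d-1)v$ we have
$$G=\Delta_w(d)+x_0w^T,\qquad\langle w,x_0\rangle=0,\qquad|x_0|\leq3r.$$
Take $\lambda=dR$ on the first interval and $z=x_0/(dR)$ on the second. This is allowed, since $1\leq dR\leq R^2$ and $|z|\leq3r^2/R\leq1/(2\Theta)$. We obtain
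$$\Phi_{A-KC}(q,p)=\Psi(q)\,\Delta_{w_3}(1/R)\,(I+\chi zw_2^T)\,\Delta_w(dR).$$
Now $\Delta_w(1/R)z=z$ and $w_2^T\Delta_w(dR)=w_2^T+(dR-1)w^T$. Therefore
\begin{align*}
h^{-1}\Phi_{A-KC}(q,p)&=\Delta_w(1/R)\,(I+\chi zw_2^T)\,\Delta_w(dR)\\
&=G+(\chi-1)x_0w^T+\chi z(w_2-w)^T.
\end{align*}
The last two terms have norms at most $18\Theta^2r^3/R$ and $12\Theta r^2/R$, and their sum is at most $\Omega r^3/R$. Finally, $\|K\|\leq4nL+24n\log R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Dividing $C$ by $\beta(J_i)$ on $J_i$, and rescaling $K$ accordingly, we may assume that $\beta(J_i)=1$. Then $\mu(J_i)\geq e^{-L}$.

Let $1\leq j\leq3n$, and let $F_j$ be the transition matrix of the plant across the even window $J_{2j}$. Put $\eta=e^{-9L}$. By Lemma \ref{one} a), any matrix $F_jE$ with $\|E-I\|\leq\eta$ can be assigned on $J_{2j}$ with $\|K\|\leq1$. For a parameter $R\geq2$, let $h_j,w_j$ be given by Lemma \ref{amp} on the odd window $J_{2j-1}$. All the bounds in Steps 1 and 2 are independent of $R$, which is chosen in Step 3.

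\textit{Step 1: general position.} Given matrices $O_j$ with $\|O_j-I\|\leq\eta/2$, define
$$\Pi_0=I,\qquad\Pi_j=F_jO_jh_j\Pi_{j-1},\qquad\hat w_j=\Pi_{j-1}^Tw_j.$$
Then $\Pi_j\in\GL$, $\sz{\Pi_j}\leq\Gamma:=(2e^L\Omega)^{3n}$ and $|\hat w_j|\leq\Gamma\Omega$. For $j\geq2$ we have
$$\hat w_j=(h_{j-1}\Pi_{j-2})^T\,O_{j-1}^T\,y_j,\qquad y_j=F_{j-1}^Tw_j,\qquad|y_j|\geq e^{-L}.$$
As $O_{j-1}$ varies, $O_{j-1}^Ty_j$ fills the closed ball of radius $\eta|y_j|/2$ around $y_j$. Hence, with $O_1,\dots,O_{j-2}$ fixed, $\hat w_j$ fills a set containing a closed ball of radius $\varrho=\eta e^{-L}/(2\Omega\Gamma)$. Such a ball contains a point at distance at least $\varrho$ from any given proper subspace.

Split $\hat w_1,\dots,\hat w_{3n}$ into three consecutive groups of $n$ vectors. Choose $O_1,\dots,O_{3n-1}$ successively so that each $\hat w_j$ is at distance at least $\varrho$ from the span of its predecessors in its group. For $j=1$ this holds because $|w_1|\geq1$. Put $O_{3n}=I$. The matrix formed by each group has norm at most $n\Gamma\Omega$ and determinant of modulus at least $\varrho^n$. Its singular values therefore lie in $[e^{-cL},e^{cL}]$.

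\textit{Step 2: factorization of the target.} Consider the auxiliary system on $[0,3n]$ with zero plant and scalar output $\hat w_j^Tx$ on $[j-1,j)$. By Step 1, the windows $[0,n]$, $[n,2n]$ and $[2n,3n]$ satisfy $\mu\geq e^{-cL}$ and $\beta\leq e^{cL}$. Apply Theorem \ref{three} to this system, with the target $\Pi_{3n}^{-1}H$. If $\hat G_j\in\GL$ is the resulting transition matrix across $[j-1,j]$, then
$$\hat G_{3n}\cdots\hat G_1=\Pi_{3n}^{-1}H,\qquad\sz{\hat G_j}\leq e^{cL}.$$
Vectors orthogonal to $\hat w_j$ are equilibria of the closed loop on $[j-1,j]$, so $\hat G_j$ fixes them. It follows that $G_j=\Pi_{j-1}\hat G_j\Pi_{j-1}^{-1}$ fixes $w_j^\perp$ pointwise. Thus
$$G_j=I+x_jw_j^T\in\GL,\qquad\sz{G_j}\leq r:=e^{c_1L},$$
where $c_1$ depends only on $n$. Since $F_jO_jh_jG_j=\Pi_j\hat G_j\Pi_{j-1}^{-1}$, we get
\begin{equation}\label{product}
(F_{3n}O_{3n}h_{3n}G_{3n})\cdots(F_1O_1h_1G_1)=H.
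\end{equation}

\textit{Step 3: exact realization.} The numbers $\Omega$, $r$ and $\eta$ depend only on $n$ and $L$. We may therefore carry out the previous steps with
$$R=8\Omega^3r^4/\eta,\qquad\text{so that}\quad\log R\leq cL.$$
Lemma \ref{amp} gives a gain on $J_{2j-1}$ with $\|K\|\leq cL$, whose transition matrix $Y_j$ satisfies $\|h_j^{-1}Y_j-G_j\|\leq\Omega r^3/R$. Hence $X_j=Y_j(h_jG_j)^{-1}$ satisfies
$$\|X_j-I\|\leq\Omega^3r^4/R=\eta/8.$$
The matrix $E_j=O_jX_j^{-1}$ then satisfies $\|E_j-I\|\leq\eta/2+2\eta/7<\eta$, so we can assign $F_jE_j$ on $J_{2j}$ with $\|K\|\leq1$. The transition matrix across $J_{2j-1}\cup J_{2j}$ is exactly $F_jE_jY_j=F_jO_jh_jG_j$, and \eqref{product} completes the proof.
\end{proof}

\subsection{Sharpness}\label{sharp}
Both logarithms in Theorem \ref{main} are necessary.

\begin{proposition}\label{lower}
Let $K$ be a gain on $J=[p,q]$ and let $H=\Phi_{A-KC}(q,p)$. Then
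$$\|K\|_\infty\beta(J)\geq\log\sz{H}-\alpha(J).$$
If moreover $\|\Phi_A(p,q)H\|\leq1/2$, then $J$ is observable and
$$\|K\|_\infty\beta(J)\geq\tfrac12\log\bigl(\kappa(J)/2\bigr)-\alpha(J).$$
\end{proposition}

\begin{proof}
Write $\alpha=\alpha(J)$ and $\ell=\|K\|_\infty\beta(J)$. The first assertion follows from the bound $\sz{\Phi_{A-KC}(t,s)}\leq e^{\alpha+\ell}$ for $t,s\in J$. For the second, apply \eqref{voc} to a unit vector which realizes $\mu(J)$. This gives $\frac12e^{-\alpha}\leq e^{\alpha+\ell}\|K\|_\infty\mu(J)$. Hence $\mu(J)>0$, and the right side equals $e^{\alpha+\ell}\ell/\kappa(J)\leq e^{\alpha+2\ell}/\kappa(J)$.
\end{proof}

For example, let $A=0$, let $C$ be periodic, and let the observable windows $J_i$ be periods. Then $\kappa(J)=\kappa(J_i)=:\kappa$. For $r\geq2$, the least gain bound which allows every target with $\sz{H}\leq r$ is comparable to
$$\frac{\log r+\log\kappa}{\beta(J)},$$
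up to factors depending only on $n$.

The number of windows must also grow linearly with $n$. Let $n\geq2$, $A=0$ and $0<\epsilon<1$. Let $C$ be the $1$-periodic function equal to $e_1e_1^T$ on $[0,1-\epsilon)$ and to $I$ on $[1-\epsilon,1)$. Each period has $\beta=1$ and $\kappa=1/\epsilon$.

Consider any gain on $[0,N]$, where $1\leq N<n$ is an integer. Some nonzero solution of \eqref{closed} has vanishing first coordinate at the times $0,\dots,N-1$, since these are only $N$ linear conditions. This solution is constant on each $[j-1,j-\epsilon]$, so $|x(N)|\geq e^{-N\epsilon\|K\|_\infty}|x(0)|$. The target $H=I/2$ thus requires $\|K\|_\infty\geq(\kappa\log2)/N$. The least number of windows for which Theorem \ref{main} holds is therefore between $n$ and $6n$.

\subsection{Consequences in a nonuniform context}
A \textit{gauge} is a continuous nondecreasing function $\rho\colon[0,+\infty)\to[1,+\infty)$ with $\rho(t+1)/\rho(t)\to1$ as $t\to+\infty$. In particular, $\rho(t+T)=O(\rho(t))$ for each $T$. Let $\mathcal M_\rho$ be the set of matrix functions $D$ with $\int_t^{t+1}\|D\|=O(\rho(t))$. The elements of $\mathcal M_1$ are called \textit{integrally bounded}.

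Two systems with matrices $\tilde A$ and $D$ are \textit{$\rho$-similar} if
$$\Phi_{\tilde A}(t,s)=S(t)\Phi_D(t,s)S(s)^{-1}\qquad\text{with}\quad\log\sz{S(t)}=O(\rho(t)).$$
For $\rho=1$ this is kinematic similarity. Finally, $C$ is \textit{persistent} if $\inf_t\beta([t,t+\sigma])>0$ for some $\sigma>0$. This only says that $C$ does not fade away, and it gives no information on observability.

\begin{theorem}\label{equiv}
Let $\rho$ be a gauge, let $A\in\mathcal M_\rho$, and let $C$ be integrally bounded. The following properties are equivalent.
\begin{itemize}
\item[i)] $C$ is persistent, and there are $\sigma,c>0$ with $\mu([t,t+\sigma])\geq e^{-c\rho(t)}$ for all $t\geq0$.
\item[ii)] There are $T,c>0$ such that, for all $t\geq0$ and $H\in\GL$, some gain on $[t,t+T]$ satisfies
$$\Phi_{A-KC}(t+T,t)=H,\qquad\|K\|_\infty\leq c\bigl(\rho(t)+\log\sz{H}\bigr).$$
\item[iii)] There is $T>0$ such that, for every $D\in\mathcal M_\rho$, some gain with $\|K\|=O(\rho)$ satisfies \eqref{match}.
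\item[iv)] For every $D\in\mathcal M_\rho$ there is a gain with $\|K\|=O(\rho)$ such that $A-KC$ is $\rho$-similar to $D$.
\end{itemize}
\end{theorem}

\begin{proof}
i) $\Rightarrow$ ii). Enlarge $\sigma$ so that it serves for both conditions, and put $T=6n\sigma$. The $6n$ windows of length $\sigma$ in $[t,t+T]$ have $\beta$ bounded above and away from zero, and $\log\kappa\leq c\rho(t)$. Moreover $\alpha([t,t+T])\leq c\rho(t)$. Apply Theorem \ref{main}.

ii) $\Rightarrow$ iii). On $[kT,(k+1)T]$ take $H=\Phi_D((k+1)T,kT)$, which satisfies $\log\sz{H}\leq c\rho(kT)$.

iii) $\Rightarrow$ iv). Put $S(t)=\Phi_{A-KC}(t,0)\Phi_D(0,t)$. For $t\in[kT,(k+1)T]$ this equals $\Phi_{A-KC}(t,kT)\Phi_D(kT,t)$, and both $A-KC$ and $D$ belong to $\mathcal M_\rho$.

iv) $\Rightarrow$ i). Let $\int_t^{t+1}\|A\|\leq a\rho(t)$ and take $D=-(a+2)\rho I$. Let $K$ and $S$ be the corresponding gain and similarity, with $\log\sz{S(t)}\leq c_1\rho(t)$. Fix an integer $\sigma\geq c_1+1$. Put $J=[t,t+\sigma]$ and $H=\Phi_{A-KC}(t+\sigma,t)$. Then
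$$\log\|\Phi_A(t,t+\sigma)H\|\leq(a\sigma+2c_1)\rho(t+\sigma)-(a+2)\sigma\rho(t).$$
After division by $\rho(t)$, the right side tends to $2c_1-2\sigma\leq-2$. Hence it is at most $-\rho(t)$ for all $t$ larger than or equal to some $t_0$. For such $t$, Liouville's formula gives
$$n\rho(t)\leq-\log\det\bigl(\Phi_A(t,t+\sigma)H\bigr)=\int_J\tr(KC)\leq nc\,\rho(t)\beta(J),$$
so $\beta(J)\geq1/c$. Since $e^{-\rho(t)}<1/2$, Proposition \ref{lower} gives $\log\kappa(J)\leq c\rho(t)$. Therefore $\mu(J)\geq e^{-c\rho(t)}$ for $t\geq t_0$. Replacing $\sigma$ by $\sigma+t_0$ covers the times $t<t_0$.
\end{proof}

\begin{remark}
Some cases of the theorem should be singled out.
\begin{itemize}
\item[a)] Let $\rho(t)=1+t$. Let $A\in\mathcal M_\rho$ have nonuniform bounded growth, for instance let $A$ be bounded, and let $C$ be bounded and persistent. By Lemma \ref{nuco}, property i) is NUCO with a bounded window. Hence this property is equivalent to ii) and iii) with gains $O(1+t)$, although the Gramian may decay exponentially.
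\item[b)] Property ii) is unchanged when $A$ is replaced by $A-K_*C$ with $\|K_*\|=O(\rho)$, so the same is true of i). Thus gains of size $O(\rho)$ preserve i), and by iv) they preserve no nonconstant invariant of $\rho$-similarity on $\mathcal M_\rho$.
\item[c)] If $\rho(t)/t\to0$, then $\sz{S(t)}$ grows subexponentially, and the closed loop has the Lyapunov exponents of $D$. For $\rho(t)=1+t$ the matrix $S(t)$ may be exponentially large between the times $kT$, and we do not claim that the exponents are assigned exactly.
\end{itemize}
\end{remark}

If the windows are allowed to grow, Theorem \ref{main} also gives observers with bounded gain. This bears on the question about detectability in \cite[Section 5]{H}.

\begin{corollary}\label{observer}
Let $A$ and $C$ be bounded, let $C$ be persistent, and let $(A,C)$ be \textnormal{NUCO} with a bounded window. There is $c>0$ such that, for every $\lambda\geq1$, some gain satisfies
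$$\|K\|_\infty\leq c\lambda,\qquad\|\Phi_{A-KC}(t,s)\|\leq e^{c\lambda}\,e^{cs}\,e^{-\lambda(t-s)}\quad(t\geq s\geq0).$$
If $\inf_t\mu([t,t+\sigma])>0$ for some $\sigma$, the factor $e^{cs}$ can be omitted.
\end{corollary}

\begin{proof}
The constants below do not depend on $\lambda$. Choose $\sigma$ which serves for \eqref{nucomu} and for persistence. Define
$$t_0=0,\qquad\ell_k=\sigma+t_k/\lambda,\qquad t_{k+1}=t_k+6n\ell_k.$$
Then $t_{k+1}\leq c(1+t_k)\leq c\lambda\ell_k$. Split $[t_k,t_{k+1}]$ into $6n$ windows of length $\ell_k$. Each has $\ell_k/c\leq\beta\leq c\ell_k$ and $\mu\geq e^{-c(1+t_{k+1})}$. Theorem \ref{main} applies with $H=e^{-\lambda(t_{k+1}-t_k)}I$ and $L=c\lambda\ell_k$, and gives $\|K\|_\infty\leq c\lambda$.

The matrix $S(t)=e^{\lambda t}\Phi_{A-KC}(t,0)$ equals $I$ at each $t_k$. Thus, for $t\in[t_k,t_{k+1}]$, we have $\log\sz{S(t)}\leq c\lambda\ell_k\leq c_2(\lambda+t)$. It follows that
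$$\|\Phi_{A-KC}(t,s)\|\leq e^{2c_2\lambda}\,e^{2c_2s}\,e^{-(\lambda-c_2)(t-s)},$$
and it remains to replace $\lambda$ by $\lambda+c_2$. In the uniform case the same argument works with $\ell_k=\sigma$, and gives $\log\sz{S(t)}\leq c\lambda$.
\end{proof}

For an observable LTI pair, the same gain can be used on every block. A periodic gain of size $O(\lambda)$ therefore achieves the decay rate $\lambda$, whereas a constant gain with one output needs size $\lambda^n$.

\subsection{Consequence of duality; global Lyapunov reducibility}
Consider the system $\dot x=A(t)x+B(t)u$ with the feedback $u=-F(t)x$. If $K=-F^T$, then
$$\Phi_{A-BF}(t,s)=\bigl(\Phi_{-A^T-KB^T}(t,s)\bigr)^{-T}.$$
Since $\sz{H^{-T}}=\sz{H}$, Theorems \ref{three}, \ref{main} and \ref{equiv} apply to $A-BF$, with $\beta$, $\mu$ and $\kappa$ computed for the pair $(-A^T,B^T)$.

We call $(A,B)$ \textit{uniformly completely controllable} with window $\sigma$ if
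$$\inf_{t\geq0}\ \min_{|x|=1}\int_t^{t+\sigma}|B^T(s)\Phi_A^T(t,s)x|\,ds>0.$$
For bounded coefficients this agrees with Kalman's definition, by \eqref{compare}.

\begin{corollary}\label{dual}
Let $A$ and $B$ be integrally bounded. The following properties are equivalent.
\begin{itemize}
\item[i)] $(A,B)$ is uniformly completely controllable.
\item[ii)] \textnormal{(Uniform global attainability.)} There is $T>0$ such that, for each $r\geq1$, every $H\in\GL$ with $\sz{H}\leq r$ equals $\Phi_{A-BF}(t+T,t)$ for some $F$, at every $t\geq0$, with a bound on $\|F\|_\infty$ independent of $t$ and $H$.
\item[iii)] \textnormal{(Global Lyapunov reducibility.)} For every integrally bounded $D$ there is a bounded $F$ such that $A-BF$ is kinematically similar to $D$.
\end{itemize}
If \textnormal{i)} holds with window $\sigma$, one may take $T=3\sigma$, and $F$ is then piecewise continuous whenever $B$ is. One may also take $T=6n\sigma$, with a measurable $F$ satisfying $\|F\|_\infty\leq c(1+\log r)$.
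\end{corollary}

\begin{proof}
Since $\beta\geq e^{-\alpha}\mu$ on every window, property i) implies that $B^T$ is persistent. It is therefore property i) of Theorem \ref{equiv} for $(-A^T,B^T)$ and $\rho=1$. Theorems \ref{three} and \ref{main} show that it implies ii), with the stated values of $T$. The passage from ii) to iii) is the same as in Theorem \ref{equiv}, and that theorem also gives iii) $\Rightarrow$ i).
\end{proof}

By the transpose of the example in subsection \ref{exthree}, the factor $3$ is optimal for every $n\geq2$.

\section{Conclusions and comments}

On $6n$ observable windows, output injection can assign any transition matrix with positive determinant, and poor observability enters the gain only through its logarithm. For bounded coefficients and a persistent output matrix, this identifies NUCO with a bounded window as the exact condition for assignability by linearly growing gains.

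\medskip

The construction has two limitations. The gain on a block uses the coefficients on the whole block, so they must be known in advance. Also, a small gain does not mean a small transient: inside a block, our estimate of the closed-loop transition matrix is only $e^{cL}$.

\medskip

We leave two questions open.

\medskip

\noindent a) What is the least number of windows in Theorem \ref{main}? We only know that it lies between $n$ and $6n$.

\medskip

\noindent b) The bound in Theorem \ref{main} involves $\int\|A\|$, while Theorem \ref{three} only involves the size of $\Phi_A$. Can $\alpha(J)$ be replaced by $\log\sup_{t,s\in J}\|\Phi_A(t,s)\|$ in Theorem \ref{main}? For bounded persistent outputs, this would give linearly growing gains for all plants with nonuniform bounded growth.

\end{document}
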